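# On shrinking methods for cutter type mappings under nonconvex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a fixed point of a cutter type mapping can be approximated inside a prescribed nonconvex set. The spaces are separable, uniformly convex and uniformly smooth, and $I-T$ is strongly closed at zero for each mapping $T$. We allow every deterministic method that evaluates the mappings with positive tolerances of its own choice. For a closed cone, a closed cylinder, or the complement of an open convex set, a strongly convergent method exists if and only if the set is a countable union of weakly compact sets. When it exists, a shrinking method converges under every null sequence of known error bounds. Our main theorem says that a strongly convergent method for common fixed points of a cutter mapping of type (P) or (Q) and one of type (R) exists if and only if the graph of the duality mapping is such a union. This condition is strictly weaker than weak sequential continuity of the duality mapping, but it forces the space to embed into an $\ell^2$-sum of finite-dimensional spaces. Hence it fails for every equivalent uniformly convex and uniformly smooth norm on $\ell^p$ or $L^p(0,1)$, $1<p<\infty$, $p\neq2$.

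**Mathematics Subject Classification:** 47H09; 47J25; 46B20

**Keywords:** Cutter type mapping; Shrinking projection method; Nonsummable errors; Nonconvex constraint; Duality mapping; Weak compactness

## 1 Introduction

The shrinking projection method of Takahashi, Takeuchi and Kubota [16] collects half-spaces containing the fixed points of a mapping and projects a given point onto their intersection. Kimura [11] showed that the errors in these projections need not be summable. Ibaraki and Saejung [5], extending [4], proved such results for cutter mappings of types (P), (Q) and (R), one type at a time. Common fixed points for types (P) and (Q) were approximated by Kimura and Saejung [12].

These results rest on convexity. The fixed point set of a mapping of type (R) is usually not convex, and it is handled by passing to the dual space. That step destroys the convexity of the other two types. We therefore ask two questions. In which spaces can type (R) be combined with the other types? More generally, which nonconvex constraints can be imposed on the fixed point? We look for answers that do not depend on a particular iterative scheme.

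**Throughout, $E$ and $E_1,\dots,E_m$ are real, separable, uniformly convex and uniformly smooth Banach spaces.** We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,r)$ for a closed ball, and $[x,y]$ for a segment. A *cone* is a set invariant under multiplication by positive scalars; it need not be convex. A set is *weakly $\sigma$-compact* if it is a countable union of weakly compact sets.

The normalized duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. We put
$$V(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Following [1, 5, 12], a mapping $T:E\to E$ with $\operatorname{Fix}(T)\ne\emptyset$ is a *cutter mapping*

- *of type (P)* if $\langle Tx-z,J(x-Tx)\rangle\ge0$,
- *of type (Q)* if $\langle Tx-z,Jx-JTx\rangle\ge0$,
- *of type (R)* if $\langle x-Tx,JTx-Jz\rangle\ge0$,

for all $x\in E$ and $z\in\operatorname{Fix}(T)$. As in the convergence theorems of [5], **we always assume that $I-T$ is strongly closed at zero**: if $x_n\to x$ and $Tx_n\to x$, then $Tx=x$.

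### 1.1 The constrained problem

Let $X:=E_1\times\dots\times E_m$, with the maximum norm and elements $x=(x^1,\dots,x^m)$. Assign the type (P) or (Q) to each factor. For a nonempty closed set $S\subset X$, *Problem* $\mathcal P(S)$ is the following:

> Given $T=(T_1,\dots,T_m)$, where $T_i$ is a cutter mapping on $E_i$ of the assigned type and $S\cap\operatorname{Fix}(T)\ne\emptyset$, find a point of $S\cap\operatorname{Fix}(T)$.

The set $S$ is known, while $T$ is available only through evaluations.

**Definition 1** A *method* is any rule which, for each $n\geq1$, assigns to the previous answers $y_1,\dots,y_{n-1}\in X$ an iterate $x_n\in X$, a query $q_n\in X$ and a tolerance $\varepsilon_n>0$. Answers are *admissible* for $T$ if $\|y_n-Tq_n\|<\varepsilon_n$ for each of them. The problem is *solvable* if there is a method whose iterates converge strongly to a point of $S\cap\operatorname{Fix}(T)$ for every $T$ as above and every admissible sequence of answers.

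The rule need not be computable or measurable, its memory is unlimited, and its tolerances may decrease arbitrarily fast.

### 1.2 The mixed problem

The *mixed problem in $E$* asks for a common fixed point, assumed to exist, of a cutter mapping $T_1$ of type (P) or (Q) and a cutter mapping $T_2$ of type (R). Write
$$\hat x:=(x,Jx),\qquad \Gamma:=\{\hat x:x\in E\}\subset E\times E^* .$$
By [5, Lemma 20] (see also [3]), $T_2$ is a cutter mapping of type (R) exactly when $JT_2J^{-1}$ is one of type (Q) on $E^*$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. So a value of either mapping can be obtained to any tolerance from two approximate values of the other, the first of which provides a bound. Thus the mixed problem is Problem $\mathcal P(\Gamma)$ in $E\times E^*$.

### 1.3 Results and related work

We prove the following, with solvability understood as in Definition 1.

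- If $S$ is weakly $\sigma$-compact, then a shrinking method with nonsummable errors solves $\mathcal P(S)$ (Theorem 8).
- For one mapping, the converse holds for cones, cylinders and complements of convex sets (Theorem 12). It holds for every closed set once a free real variable is added (Corollary 13).
- The mixed problem is solvable if and only if $\Gamma$ is weakly $\sigma$-compact (Theorem 14).
- This condition implies that $E$ embeds into an $\ell^2$-sum of finite-dimensional spaces (Theorem 15). It does not imply the customary hypothesis that $J$ is weakly sequentially continuous (Example 16).

Types (Q) and (R) correspond to the left and right Bregman operators studied in [13]. We are not aware of a published criterion for combining them.

Several ideas come from elsewhere. The selection in Theorem 8 resembles the proof of the low basis theorem [6]. Lemma 6 is the usual first step in theorems of Hurewicz type [10, Section 21.F]. Lemma 10 is a resisting oracle argument in the sense of [14]. Theorem 15 is related to the embedding theorem of Kalton and Werner [8] for spaces with property $(m_2)$, and it uses a theorem of Odell and Schlumprecht [15].

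## 2 Preliminaries

We first recall three known results.

**Lemma 2** ([2, 9, 17]) *The following statements are true:*

(a) *$J$ is a bijection with $J(\lambda x)=\lambda Jx$ for all real $\lambda$, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets;*

(b) *$\|\cdot\|^2$ is uniformly convex on bounded sets;*

(c) *if $\{x_n\}$ and $\{y_n\}$ are bounded and $V(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

**Lemma 3** (Kakutani [7]) *A Banach space of dimension at least three is a Hilbert space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

A *weakly null tree* is a family of unit vectors $e_s$, indexed by the nonempty finite sets $s\subset\mathbb N$, such that $e_{s\cup\{n\}}\rightharpoonup0$ as $n\to\infty$ for every finite $s$. Its *branches* are the sequences $\{e_{\{n_1,\dots,n_i\}}\}_{i\geq 1}$ with $n_1<n_2<\cdots$.

**Lemma 4** ([15, Theorem 4.1]) *Suppose that, for some $M$, every weakly null tree in a separable reflexive space has a branch $M$-equivalent to the unit vector basis of $\ell^2$. Then the space is isomorphic to a subspace of an $\ell^2$-sum of finite-dimensional spaces.*

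Our counterexamples will be resolvents of convex functions. Put
$$\|f\|_\bullet:=\sup_{x\in E}\frac{|f(x)|}{1+\|x\|}.$$
Let $\mathcal F(E)$ be the set of convex, weakly sequentially continuous functions $f:E\to[0,\infty)$ with $\|f\|_\bullet<\infty$. These functions are Lipschitz continuous, and $\mathcal F(E)$ is complete for the distance $\|f-g\|_\bullet$. The resolvents
$$P_fx:=\operatorname*{argmin}_{y\in E}\{f(y)+\tfrac12\|y-x\|^2\},\qquad Q_fx:=\operatorname*{argmin}_{y\in E}\{f(y)+\tfrac12V(y,x)\}$$
have $\operatorname{argmin}f$ as their fixed point set. When this set is nonempty, they are cutter mappings of types (P) and (Q), respectively, and satisfy our closedness assumption [5, Section 4].

**Lemma 5** *The following statements are true:*

(a) *$P_fx$ and $Q_fx$ depend continuously on $(f,x)\in\mathcal F(E)\times E$;*

(b) *every nonempty compact convex set $K\subset E$ is the zero set of some $g_K\in\mathcal F(E)$.*

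*Proof* (a) Let $(f_n,x_n)\to(f,x)$. The corresponding minimizers are bounded, because $f_n\ge0$ and $\{f_n(x_n)\}$ is bounded. The objective functions converge uniformly on bounded sets. Hence these minimizers form a minimizing sequence for the limiting objective, and they converge to its minimizer by Lemma 2(b).

(b) Take $\{a_j^*\}$ dense in the unit sphere of $E^*$ and put
$$g_K(x):=\sum_{j=1}^\infty2^{-j}\Big(\langle x,a_j^*\rangle-\max_{z\in K}\langle z,a_j^*\rangle\Big)_+ .$$
Then $g_K\in\mathcal F(E)$, and its zero set is $K$ by the separation theorem. □

Give $\mathcal F:=\prod_i\mathcal F(E_i)$ the maximum distance. For $f\in\mathcal F$, let $T_f$ have the components $P_{f_i}$ or $Q_{f_i}$, according to the assigned types. We say that $\mathcal P(S)$ is *solvable for resolvents* if Definition 1 holds with $T$ restricted to the mappings $T_f$.

The next two lemmas concern weak $\sigma$-compactness.

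**Lemma 6** *Suppose that $S\subset S'\subset X$. Call a set small if it is covered by countably many weakly compact subsets of $S'$. Suppose that $S$ is not small, and put*
$$S_\infty:=\{a\in S: S\cap B(a,r)\text{ is small for no }r>0\}.$$
*Then $S_\infty$ has more than one point. For all $a\in S_\infty$ and $r>0$, some sequence in $S_\infty\cap B(a,r)$ converges weakly to a point outside $S'$.*

*Proof* By the Lindelöf property, $S\setminus S_\infty$ is small. Hence $S_\infty\ne\emptyset$. The weak closure of $S_\infty\cap B(a,r)$ is weakly compact and metrizable. If it were contained in $S'$, then $S\cap B(a,r)$ would be small. This gives the required sequence, which cannot be constant. □

Every dilation or translation that maps $S$ and $S'$ onto themselves also preserves $S_\infty$.

**Lemma 7** *Suppose that $Y$ is an infinite-dimensional closed subspace of $E$, and that $A\subset Y\setminus\{0\}$ is closed and weakly $\sigma$-compact. Then some unit vector of $Y$ lies outside $A$.*

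*Proof* Suppose not. Then $U:=\{h\in Y:\|h\|<1\}\setminus A$ is a nonempty bounded open subset of $Y$ whose boundary lies in $A$. Write $A=\bigcup_jA_j$ with $A_j$ weakly compact.

Every nonempty bounded set $M\neq\{0\}$ meets some open half-space in a nonempty set of arbitrarily small diameter. Indeed, put $R:=\sup_{x\in M}\|x\|$. By uniform convexity, it suffices to take a half-space $\{\langle\cdot,x^*\rangle>R-\delta\}$ that meets $M$, with $\|x^*\|=1$ and $\delta$ small.

We can therefore choose convex weakly open sets $Y=O_0\supset O_1\supset\cdots$ such that
$$U\cap O_j\ne\emptyset,\qquad \operatorname{diam}(U\cap O_j)<1/j,\qquad \overline{O_j}\cap A_j=\emptyset .$$
To obtain $O_j$, first cut $U\cap O_{j-1}$ by such a half-space. Then take a point of the resulting set, and intersect with a convex weakly open neighborhood of it whose closure misses $A_j$.

The set $O_j$ contains a line through a point of $U$, so it contains a boundary point $b_j$ of $U$. Then $b_j\in A\cap\overline{U\cap O_j}$. Hence $\{b_j\}$ converges to some $b\in A$. But $b\in\overline{O_j}$ for every $j$, so $b$ belongs to no $A_j$. This is a contradiction. □

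## 3 Main results

We first construct a convergent method and then prove a lemma that excludes all methods. Together they give the two characterizations.

### 3.1 A shrinking method with nonsummable errors

Put $G_i(x,y):=J(x-y)$ on a factor of type (P) and $G_i(x,y):=Jx-Jy$ on a factor of type (Q). For $x,y,z\in X$, let
$$\varphi(x,y,z):=\sum_{i=1}^m\langle y^i-z^i,G_i(x^i,y^i)\rangle .$$
This function is affine in $z$ and uniformly continuous on bounded sets. Moreover, $\varphi(x,Tx,z)\ge0$ for $z\in\operatorname{Fix}(T)$.

Suppose that $S=\bigcup_jS_j$ with $S_j$ weakly compact, and let $\{u_i\}$ be dense in $X$. For a string $\sigma=(j,i_2,\dots,i_n)\in\mathbb N^n$, put
$$j(\sigma):=j,\qquad A_\sigma:=S_j\cap\bigcap_{k=2}^nB(u_{i_k},1/k).$$
We order $\mathbb N^n$ lexicographically; this is a well-ordering. Distances to the empty set are infinite.

**Theorem 8** *Suppose that $S=\bigcup_jS_j$ is as above and $T$ is as in Problem $\mathcal P(S)$. Suppose that $\delta_n\ge0$ and $\delta_n\to0$. Let $x_1\in X$ and $C_1^j:=X$ for all $j$. For $n\ge1$, take $y_n$ with $\|y_n-Tx_n\|\le\delta_n$ and put*
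$$\begin{aligned}
\eta_n^j&:=\sup\big(\{0\}\cup\{|\varphi(x_n,y,z)-\varphi(x_n,y_n,z)|:\|y-y_n\|\le\delta_n,\ z\in S_j\}\big),\\
C_{n+1}^j&:=\{z\in C_n^j:\varphi(x_n,y_n,z)\ge-\eta_n^j\},\\
\mu_n&:=\min\{\sigma\in\mathbb N^n:A_\sigma\cap C_{n+1}^{j(\sigma)}\ne\emptyset\}.
\end{aligned}$$
*Let $x_{n+1}$ be any point such that, for some $\sigma_n\in\mathbb N^n$ with $\sigma_n\le\mu_n$,*
$$d(x_{n+1},A_{\sigma_n})\le\delta_{n+1}\quad\text{and}\quad d\big(x_{n+1},C_{n+1}^{j(\sigma_n)}\big)\le\delta_{n+1}.$$
*Then $\{x_n\}$ is well defined and converges strongly to a point of $S\cap\operatorname{Fix}(T)$. In particular, $\mathcal P(S)$ is solvable.*

*Proof* The sets $C_n^j$ are closed and convex, and they contain $S_j\cap\operatorname{Fix}(T)$ by the choice of $\eta_n^j$. Hence $\mu_n$ exists and the iteration is well defined.

Call $\sigma$ *good* if $A_\sigma$ meets $\bigcap_nC_n^{j(\sigma)}$. There is a good string of length one, and every good string has a good extension by one entry. Define $\pi_1,\pi_2,\dots$ by taking each time the least entry for which $\pi|k:=(\pi_1,\dots,\pi_k)$ is good. Then $\sigma_n\le\mu_n\le\pi|n$.

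Fix $k\ge2$. The finitely many strings $\tau=(\pi_1,\dots,\pi_{l-1},i)$ with $l\le k$ and $i<\pi_l$ are not good. For each of them, weak compactness gives $N$ with $A_\tau\cap C_N^{j(\tau)}=\emptyset$, and these two sets are then at positive distance. Since $\delta_n\to0$, for large $n$ the string $\sigma_n$ extends none of these $\tau$. It therefore extends $\pi|k$.

Thus $d(x_n,A_{\pi|k})\to0$ for each $k\geq2$, while $\operatorname{diam}A_{\pi|k}\le2/k$. It follows that $x_n\to x$ for some $x\in S_j\cap\bigcap_nC_n^j$, where $j=\pi_1$.

It remains to prove $Tx=x$. Cutter mappings of types (P) and (Q) are bounded on bounded sets, since they satisfy $\|v-T_iv\|\le\|v-z\|$ and $V(z,T_iv)\le V(z,v)$, respectively, for $z\in\operatorname{Fix}(T_i)$. So $\{y_n\}$ is bounded and $\eta_n^j\to0$. From $\varphi(x_n,y_n,x)\ge-\eta_n^j$ and $x_n\to x$ we obtain
$$\limsup_n\sum_{i=1}^m\langle x_n^i-y_n^i,G_i(x_n^i,y_n^i)\rangle\le0 .$$
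Each summand equals $\|x_n^i-y_n^i\|^2$ or $\frac12\big(V(x_n^i,y_n^i)+V(y_n^i,x_n^i)\big)$. By Lemma 2(c), $x_n-y_n\to0$. Hence $Tx_n\to x$, and $Tx=x$. □

*Remark 9* The lexicographic choice replaces the projection used in [5], since a nearest point in a nonconvex set may fail to exist or to be unique. The subproblems involve only known sets. They are nonconvex, however, and we make no claim about their cost.

### 3.2 A key lemma for nonexistence of methods

A *box* is a product of nonempty compact convex sets $K_i\subset E_i$. A *window* is a product $W$ of convex sets $W_i\subset E_i$ such that every sequence converging weakly to a point of $W$ is eventually in $W$. In particular, windows are open.

**Lemma 10** *Suppose that $S\subset X$ is closed, $\mathcal A\subset S\times S$ is nonempty, and $\varepsilon>0$. Suppose that for every $(a,b)\in\mathcal A$, every window $W$ containing $a$ and $b$, every $r>0$ and every $u\in X$, there are a box $K\subset W$ and a sequence $\{(a_n,b_n)\}$ in $\mathcal A$ such that:*

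(a) *$K\cap S\ne\emptyset$ and $d(u,K\cap S)\ge\varepsilon$;*

(b) *$\|a_n-a\|\le r$ for all $n$, and each of $\{a_n\}$ and $\{b_n\}$ converges weakly to a point of $K$.*

*Then $\mathcal P(S)$ is not solvable for resolvents.*

Condition (a) forces a method to move. Condition (b) allows us to change the problem afterwards without being detected.

*Proof* Suppose that some method solves the problem for resolvents. We construct functions $f^k\in\mathcal F$, numbers $\rho_k>0$, windows $W^k$, pairs $(a^k,b^k)\in\mathcal A$, integers $n_0<n_1<\cdots$, and answers $y_n$ such that:

- $a^k,b^k\in W^k$, and $f_i^k$ vanishes on $W_i^k$ for each $i$;
- $y_1,\dots,y_{n_k-1}$ are admissible for $T_f$ whenever $f$ lies in the closed ball $\mathcal B_k\subset\mathcal F$ with center $f^k$ and radius $\rho_k$.

Start with $f^0=0$, $\rho_0=1$, $W^0=X$, $n_0=1$ and any pair in $\mathcal A$.

Given stage $k$, the iterate $x_{n_k}$ is determined. Apply the hypothesis to $(a^k,b^k)$, $W^k$, $r=2^{-k}$ and $u=x_{n_k}$, and let $K$ be the resulting box. Put $g_i:=f_i^k+\gamma g_{K_i}$, with $\gamma>0$ so small that $g$ is within $\rho_k/2$ of $f^k$. Since $K\subset W^k$, we have $\operatorname{Fix}(T_g)=K$.

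The existing answers are admissible for $T_g$. Continue the run with the exact values of $T_g$. The iterates converge to a point of $K\cap S$, so there is $n_{k+1}>n_k$ with
$$\|x_{n_{k+1}}-x_{n_k}\|>\varepsilon/2. \tag{1}$$
Keep the answers with index less than $n_{k+1}$. Their admissibility consists of finitely many strict inequalities. By Lemma 5(a), there is $\rho_{k+1}\in(0,\rho_k/4]$ such that they are admissible for $T_f$ whenever $f$ is within $2\rho_{k+1}$ of $g$. Define
$$f_i^{k+1}:=(g_i-\rho_{k+1})_+,\qquad W_i^{k+1}:=\{v\in E_i:g_i(v)<\rho_{k+1}\}.$$
Every element of $\mathcal B_{k+1}$ is within $2\rho_{k+1}$ of $g$, and $\mathcal B_{k+1}\subset\mathcal B_k$. The set $W^{k+1}$ is a window containing $K$. By (b), it contains both members of a pair $(a^{k+1},b^{k+1})\in\mathcal A$ with $\|a^{k+1}-a^k\|\le2^{-k}$. This completes the induction.

By completeness, $f^k\to f\in\bigcap_k\mathcal B_k$ and $a^k\to a\in S$. The convergence of $\{f^k\}$ is uniform on bounded sets, so each $f_i$ vanishes at the corresponding component of $a$. Thus $a\in S\cap\operatorname{Fix}(T_f)$. All the answers are admissible for $T_f$, but the iterates diverge by (1). This is a contradiction. □

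*Remark 11* The proof uses only that each requested value depends continuously on $f$. The method may therefore also choose among $P_{\lambda f_i}$ and $Q_{\lambda f_i}$, with any $\lambda>0$, at each step.

### 3.3 Cones, cylinders and complements of convex sets

In this subsection $m=1$, and the type is either (P) or (Q).

**Theorem 12** *Suppose that $S$ is a nonempty closed subset of $E$ satisfying one of the following conditions:*

(i) *$S$ is a cone;*

(ii) *$S$ is a cylinder, that is, $S+\mathbb Re=S$ for some $e\ne0$;*

(iii) *$E\setminus S$ is convex.*

*Then the following statements are equivalent:*

(1) *$S$ is weakly $\sigma$-compact;*

(2) *$\mathcal P(S)$ is solvable;*

(3) *$\mathcal P(S)$ is solvable for resolvents.*

*Proof* Theorem 8 gives (1)⇒(2), and (2)⇒(3) is clear. Suppose that (1) fails. Let $S_\infty$ be given by Lemma 6 with $S'=S$. We verify the hypothesis of Lemma 10.

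*Cases* (i) *and* (ii). Put $\Lambda x:=2x$ in case (i). In case (ii), normalize $\|e\|=2$ and put $\Lambda x:=x+e$. By the invariance of $S_\infty$, the set
$$\mathcal A:=\{(a,\Lambda a):a\in S_\infty,\ \|a-\Lambda a\|>1\}$$
is nonempty. Let $(a,\Lambda a)$, $W$, $r$ and $u$ be given. Decrease $r$ so that $x,\Lambda x\in W$ and $\|x-\Lambda x\|>1$ for all $x\in B(a,r)$.

Take $a_n\in S_\infty\cap B(a,r)$ with $a_n\rightharpoonup y\notin S$. Let $w$ be the point of $S\cap[y,a]$ nearest to $y$. Choose $w'\in\{w,\Lambda w\}$ with $\|w'-u\|\ge1/2$, and put
$$K:=\operatorname{conv}\{y,\Lambda y,w'\}\subset W .$$
Every point of $K$ other than $w'$ is a positive multiple, or a translate along $e$, of a point of $[y,w]\setminus\{w\}$. Hence $K\cap S=\{w'\}$. The pairs $(a_n,\Lambda a_n)$ satisfy (b), so Lemma 10 applies with $\varepsilon=1/2$.

*Case* (iii). Put $U:=E\setminus S$. Closed balls are weakly compact, so $S_\infty\subset\overline U$. Choose $\varepsilon>0$ such that
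$$\mathcal A:=\{(a,b)\in S_\infty\times S_\infty:\|a-b\|>2\varepsilon\}$$
is nonempty. Let $(a,b)$, $W$, $r$ and $u$ be given. We shall move each of $a$ and $b$ by at most $r$, so by symmetry we may assume $\|b-u\|\ge\varepsilon$. Decrease $r$ so that $B(a,r)\subset W$ and $r<\|a-b\|-2\varepsilon$.

Take $a_n\in S_\infty\cap B(a,r)$ with $a_n\rightharpoonup y\in U$. Since $U$ is open and convex, $K:=[y,b]$ meets $S$ only at $b$. Lemma 10 applies with the pairs $(a_n,b)$. □

The set $S\times\mathbb R$ is a cylinder, and it is weakly $\sigma$-compact exactly when $S$ is. This gives a criterion for arbitrary closed sets.

**Corollary 13** *Suppose that $S$ is a nonempty closed subset of $E$. Then $\mathcal P(S\times\mathbb R)$, for one cutter mapping on $E\oplus_2\mathbb R$, is solvable if and only if $S$ is weakly $\sigma$-compact.*

### 3.4 Cutter mappings of type (R) together with type (P) or (Q)

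The graph $\Gamma$ is a cone, but Theorem 12 does not apply to the mixed problem. The fixed point sets are now products in $E\times E^*$, and the triangles used above are not available.

**Theorem 14** *Suppose that $E$ is a separable, uniformly convex and uniformly smooth Banach space. For either choice, (P) or (Q), of the type of the first mapping, the following statements are equivalent:*

(1) *the graph $\Gamma$ of $J$ is weakly $\sigma$-compact;*

(2) *the mixed problem in $E$ is solvable;*

(3) *the mixed problem in $E$ is solvable for resolvents.*

*Proof* By Theorem 8, only (3)⇒(1) needs proof. Assume (3). We may suppose that $E$ is infinite-dimensional, since otherwise (1) is obvious.

**Step 1.** *For every weakly closed cone $D\subset E^*$, the set $J^{-1}D$ is weakly $\sigma$-compact.*

Put $\Gamma':=\{(x,\lambda Jx):x\in E,\ \lambda>0\}$. We claim that $\Gamma$ is covered by countably many weakly compact sets $Z_j\subset\Gamma'$. This suffices, because $J^{-1}D$ is then the union of the projections to $E$ of the sets $Z_j\cap(E\times D)$.

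Suppose that the claim fails. Lemma 6, with $S=\Gamma$ and $S'=\Gamma'$, gives a cone $S_\infty$. Let
$$\mathcal A:=\{(\hat a,2\hat a):\hat a\in S_\infty,\ \|a\|>1\}.$$
Let a pair in $\mathcal A$, and $W$, $r$, $u$, be given as in Lemma 10. Decrease $r$ so that every $(x,x^*)\in B(\hat a,r)$ satisfies
$$\|x\|>1,\qquad\langle x,x^*\rangle>0,\qquad (x,x^*),\ 2(x,x^*),\ \hat x,\ 2\hat x\in W .$$

Take $\hat a_n\in S_\infty\cap B(\hat a,r)$ with $\hat a_n\rightharpoonup(y,y^*)\notin\Gamma'$. Since $\langle y,y^*\rangle>0$, the vectors $y^*$ and $Jy$ are linearly independent. Choose $\lambda\in\{1,2\}$ with $\|\lambda\hat y-u\|\ge1/2$, and put
$$K:=[y,2y]\times\operatorname{conv}\{y^*,2y^*,\lambda Jy\}\subset W .$$
The only multiple of $Jy$ in the second factor is $\lambda Jy$. Hence $K\cap\Gamma=\{\lambda\hat y\}$. The pairs $(\hat a_n,2\hat a_n)$ satisfy (b), and Lemma 10 contradicts (3).

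**Step 2.** *There are unit vectors $h_n\rightharpoonup0$ and a function $\kappa:[0,\infty)\to\mathbb R$, continuous at $0$ with $\kappa(0)=1$, such that*
$$J(x_n+t_nh_n)\rightharpoonup\kappa(t/\|x\|)\,Jx\quad\text{whenever }x_n\to x\ne0\text{ and }0\le t_n\to t. \tag{2}$$
*The same holds along subsequences.*

Let $\{(v_i,w_i)\}$ be dense in $\Omega:=\{(v,w)\in E\times E:v\ne0,\ \langle w,Jv\rangle=0\}$, and let $\{a_i^*\}$ be dense in $E^*$. Put
$$Y_n:=\bigcap_{i\le n}\ker a_i^*,\qquad D_{i,n}:=\{x^*\in E^*:n|\langle w_i,x^*\rangle|\ge\langle v_i,x^*\rangle\}.$$
By Step 1, the closed set $Y_n\cap\bigcup_{i\le n}(J^{-1}D_{i,n}-v_i)$ is weakly $\sigma$-compact. It does not contain $0$. Lemma 7 gives a unit vector $h_n\in Y_n$ outside it. Then $h_n\rightharpoonup0$, and
$$|\langle w_i,J(v_i+h_n)\rangle|\le\|v_i\|(\|v_i\|+1)/n\qquad(i\le n).$$
By Lemma 2(a) and density, $\langle w,J(v+h_n)\rangle\to0$ for all $(v,w)\in\Omega$.

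By a diagonal argument and Lemma 2(a), we may pass to a subsequence such that $J(x+h_n)\rightharpoonup H(x)$ for every $x$, with $H$ continuous. For $x\ne0$, the functional $H(x)$ vanishes on $\ker Jx$. Thus $H(x)=k(x)Jx$ for a scalar $k(x)$.

By dominated convergence, the limit
$$F(x):=\lim_n\tfrac12\|x+h_n\|^2=\tfrac12+\int_0^1\langle x,H(sx)\rangle\,ds$$
exists. Likewise, every $C^1$ curve $\gamma$ satisfies
$$F(\gamma(1))-F(\gamma(0))=\int_0^1\langle\gamma'(s),H(\gamma(s))\rangle\,ds .$$
If $\gamma$ lies on a sphere centered at $0$, then $\langle\gamma',J\gamma\rangle=0$ and the integral vanishes. Any two points of such a sphere are joined by at most two normalized segments, which are $C^1$ curves. So $F(x)$ depends only on $\|x\|$. The same is then true of
$$k(x)=\|x\|^{-2}\,\frac{d}{ds}F(sx)\Big|_{s=1}.$$

Define $\kappa(0):=1$, and $\kappa(\theta):=k(x)$ for $\|x\|=1/\theta$. Homogeneity gives $J(x+th_n)\rightharpoonup\kappa(t/\|x\|)Jx$ for $x\neq0$ and $t\ge0$. Lemma 2(a) now gives (2), as well as $\kappa(\theta)\to1$ as $\theta\to0$.

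**Step 3.** *There is $\theta_0>0$ such that $\kappa=1$ on $[0,\theta_0]$.*

Suppose not. Then $E$ is not a Hilbert space. By Lemma 2(a), two vectors are linearly independent exactly when their images under $J$ are. Call an independent pair $(a,b)$ *twisted* if
$$Jx\notin\operatorname{span}\{Ja,Jb\}\quad\text{for all }x\in[a,b]\setminus\{a,b\}.$$
We shall use the following observation.

($*$) If $a$ and $b$ are independent, then the endpoints $a',b'$ of each component of $\{x\in[a,b]:Jx\notin\operatorname{span}\{Ja,Jb\}\}$ form a twisted pair.

Indeed, the component is an open segment, $a'$ and $b'$ are independent, and so $Ja'$ and $Jb'$ span the same plane as $Ja$ and $Jb$.

A twisted pair exists. Otherwise, by ($*$) and homogeneity, $J$ would map every plane $M=\operatorname{span}\{a,b\}$ into $\operatorname{span}\{Ja,Jb\}$. For $x\in M$ and $v\in N:=\ker Ja\cap\ker Jb$, we would have
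$$\|x\|^2=\langle x+v,Jx\rangle\le\|x+v\|\,\|x\|.$$
Thus $E=M\oplus N$ and the projection onto $M$ would have norm one. This contradicts Lemma 3.

By scaling, the set
$$\mathcal A:=\{(\hat a,\hat b):(a,b)\text{ is twisted and }\|a-b\|>1\}$$
is nonempty. Let $(\hat a,\hat b)$, $W$, $r$ and $u$ be given. We shall move each of $\hat a$ and $\hat b$ by at most $r$, so by symmetry we may assume $\|\hat b-u\|\ge1/2$.

There are arbitrarily small $\tau>0$ with $\beta:=\kappa(\tau/\|a\|)\ne1$. Choose one so small that:

- $\kappa(t/\|x\|)>0$ for all $x\in[a,b]$ and $t\in[0,\tau]$;
- $(a,\beta Ja)\in W$ and $2\tau<\|a-b\|-1$;
- $\|\hat x-\hat a\|\le r$ whenever $\|x-a\|\le2\tau$.

Put
$$K:=[a,b]\times[\beta Ja,Jb]\subset W .$$
If $\hat x\in K$, then $x\in\{a,b\}$ because the pair is twisted. The case $x=a$ is excluded by $\beta\ne1$. Hence $K\cap\Gamma=\{\hat b\}$, which gives (a) of Lemma 10 with $\varepsilon=1/2$.

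To obtain (b), put $z_n(s):=(1-s)(a+\tau h_n)+sb$. We claim that, for each $\delta\in(0,1/2)$ and all large $n$, the vectors
$$Jz_n(0),\quad Jz_n(s),\quad Jb$$
are linearly independent for every $s\in[\delta,1-\delta]$. Otherwise, along a subsequence, there are linear relations at parameters $s_n\to s\in(0,1)$ whose coefficients converge to a unit vector of $\mathbb R^3$. Take weak limits by (2). The factors $\kappa$ that occur are positive, so we get a nontrivial relation among $Ja$, $J((1-s)a+sb)$ and $Jb$. This is impossible for a twisted pair.

For large $n$, apply ($*$) to the segment $[z_n(0),b]$ and the component containing $z_n(1/2)$. By the claim, we obtain twisted pairs $(a_n,b_n)=(z_n(s_n'),z_n(s_n''))$ with $s_n'\to0$ and $s_n''\to1$. By (2) and the continuity of $J$,
$$\hat a_n\rightharpoonup(a,\beta Ja)\in K,\qquad \hat b_n\to\hat b\in K .$$
Also $\|a_n-a\|\to\tau$. So, for large $n$, the pair $(\hat a_n,\hat b_n)$ belongs to $\mathcal A$, and its members are within $r$ of $\hat a$ and $\hat b$, respectively. Lemma 10 again contradicts (3).

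**Step 4.** *$\Gamma$ is weakly $\sigma$-compact.*

Suppose not. Let $S_\infty$ now be the cone given by Lemma 6 with $S=S'=\Gamma$, and put
$$\mathcal A:=\{(\hat a,\hat a):\hat a\in S_\infty,\ \|a\|>1/\theta_0\}.$$
Let $\hat a$, $W$, $r$ and $u=(u^1,u^2)$ be given. Decrease $r$ so that $(x,x^*)\in W$, $\hat x\in W$ and $\|x\|>1/\theta_0$ for all $(x,x^*)\in B(\hat a,r)$. Take $\hat a_n\in S_\infty\cap B(\hat a,r)$ with $\hat a_n\rightharpoonup(y,y^*)$ and $y^*\ne Jy$.

Put $w_l:=y+h_l$. By Steps 2 and 3, $\hat w_l\rightharpoonup\hat y\in W$. Hence, for large $l$, the box
$$K^l:=[y,w_l]\times[y^*,Jw_l]$$
lies in $W$. It contains $\hat w_l$ and $(y,y^*)$. We show that $d(u,K^l\cap\Gamma)\ge1/3$ for all large $l$.

Otherwise, along a subsequence, there are $s_l,t_l\in[0,1]$ such that $z_l:=y+t_lh_l$ satisfies
$$Jz_l=(1-s_l)y^*+s_lJw_l,\qquad\|z_l-u^1\|<1/3 .$$
We may assume that $s_l\to s$ and that $\{t_l\}$ converges. By (2) and Step 3, taking weak limits gives $Jy=(1-s)y^*+sJy$. Thus $s=1$. It follows that $Jz_l-Jw_l\to0$, and so $z_l-w_l\to0$. On the other hand, weak lower semicontinuity and the triangle inequality give
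$$\liminf_l\|w_l-u^1\|\ge\max\{\|y-u^1\|,\,1-\|y-u^1\|\}\ge1/2,$$
a contradiction.

Lemma 10 therefore applies with $\varepsilon=1/3$, a box $K^l$ with $l$ large, and the pairs $(\hat a_n,\hat a_n)$. This contradicts (3) and completes the proof. □

### 3.5 Spaces satisfying the criterion

If $J$ is weakly sequentially continuous, then $\{\hat x:\|x\|\le j\}$ is weakly compact for each $j$, and the mixed problem is solvable. This covers Hilbert spaces and finite-dimensional spaces. The next theorem restricts all other examples.

**Theorem 15** *Suppose that the mixed problem in $E$ is solvable for resolvents. Then $E$ is isomorphic to a subspace of an $\ell^2$-sum of finite-dimensional spaces. Moreover, every infinite-dimensional closed subspace of $E$ contains an isomorphic copy of $\ell^2$.*

*Proof* By Theorem 14, $\Gamma=\bigcup_jZ_j$ with $Z_j$ weakly compact. The sets $\{x:\hat x\in Z_j\}$ are closed and cover $E$, and $J$ is weakly sequentially continuous on each of them. By Baire's theorem and homogeneity, $J$ is weakly sequentially continuous on some ball $B(z,10)$.

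Put
$$\psi(h):=V(z+h,z),\qquad c:=\inf_{\|h\|=1}\psi(h),\qquad C:=\sup_{\|h\|\le1}\psi(h).$$
Then $0<c\le C<\infty$ by Lemma 2(c). By convexity, $\psi(h)<c$ implies $\|h\|<1$.

Let $\{e_n\}$ be a weakly null sequence of unit vectors. Pass to a subsequence such that $\omega(t):=\lim_n(\|z+te_n\|^2-\|z\|^2)$ exists for all $t$. If $\|x-z\|\le5$ and $|t|\le5$, then
$$\|x+te_n\|^2-\|z+te_n\|^2=2\int_0^1\langle x-z,J(z+s(x-z)+te_n)\rangle\,ds\to\|x\|^2-\|z\|^2 .$$
Thus $\|x+te_n\|^2-\|x\|^2\to\omega(t)$. Taking $x=\lambda z$ gives $\omega(\lambda t)=\lambda^2\omega(t)$ for $|t|<5$ and $\lambda$ close to $1$. So $\omega(t)/t^2$ is constant on $(0,5)$ and on $(-5,0)$. Since $\omega(\pm1)=\lim_n\psi(\pm e_n)\in[c,C]$, we get
$$\lim_n\big(\psi(h+te_n)-\psi(h)\big)=\omega(t)\in[ct^2,Ct^2]\qquad(\|h\|\le2,\ |t|\le4).$$
By equicontinuity, the convergence is uniform on compact sets.

Fix $\gamma_i>0$ with $\sum_i\gamma_i<c/2$. In any weakly null tree we can now choose a branch $\{e_i\}$ inductively so that it is basic with constant at most $2$ and
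$$ct^2-\gamma_i\le\psi(h+te_i)-\psi(h)\le Ct^2+\gamma_i$$
for all $|t|\le4$ and all $h\in\operatorname{span}\{e_1,\dots,e_{i-1}\}$ with $\|h\|\le2$.

Consider a finite sum $\sum t_ie_i$. If $\sum t_i^2\le c/(2C)$, induction shows that each partial sum has $\psi<c$, and hence has norm less than $1$. Conversely, if $\|\sum t_ie_i\|\le1$, then the partial sums have norm at most $2$ and $|t_i|\le4$. In that case $c\sum t_i^2\le C+c/2$.

The branch is therefore equivalent to the unit vector basis of $\ell^2$, with a constant depending only on $C/c$. Lemma 4 gives the embedding. For the last assertion, take a weakly null sequence $\{v_n\}$ of unit vectors in the subspace and use the tree $e_s:=v_{\max s}$. □

Weak sequential continuity of $J$ is not necessary for solvability.

*Example 16* Give $\ell^2$ the equivalent norm defined by
$$\|x\|^2:=\|x\|_2^2+\min_{y\in\ell^2}\big(\|y\|_\infty^2+\|x-y\|_2^2\big).$$
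The minimizer $y(x)$ is obtained by clipping the coordinates of $x$ at the level $\tau(x)$, the unique nonnegative solution of $\tau=\sum_i(|x_i|-\tau)_+$. The gradient formula for a Moreau envelope gives $Jx=2x-y(x)$, that is,
$$(Jx)_i=x_i+\operatorname{sgn}(x_i)\,(|x_i|-\tau(x))_+ .$$
The mapping $x\mapsto x-y(x)$ is monotone and nonexpansive in $\ell^2$. So $J$ is strongly monotone and Lipschitz continuous, and the norm is uniformly convex and uniformly smooth. The function $\tau(x)=\|y(x)\|_\infty$ is continuous, and it is positive for $x\neq0$.

Let $p_j$ be the projection onto the first $j$ coordinates, and put
$$M_j:=\{x:\|x\|_2\le j,\ |x_i|\le\tau(p_jx)\text{ for all }i>j\}.$$
These sets are weakly compact. They cover $\ell^2$, because only finitely many coordinates of $x$ exceed $\tau(x)$ in absolute value. On $M_j$ we have $\tau(x)=\tau(p_jx)$, so $Jx-x$ is a continuous function of $p_jx$. Hence $\Gamma$ is weakly $\sigma$-compact and the mixed problem is solvable. However, the unit vector basis satisfies $e_1+e_n\rightharpoonup e_1$, while
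$$J(e_1+e_n)=\tfrac43(e_1+e_n)\rightharpoonup\tfrac43e_1\ne\tfrac32e_1=Je_1 .$$

## 4 Deduced results

### 4.1 Maximal monotone operators and convex minimization

Let $A\subset E\times E^*$ and $B\subset E^*\times E$ be maximal monotone. For $\lambda>0$, consider the resolvents
$$P_\lambda:=(I+\lambda J^{-1}A)^{-1},\qquad Q_\lambda:=(J+\lambda A)^{-1}J,\qquad R_\lambda:=(I+\lambda BJ)^{-1}.$$
In [5, Section 4], they are used to approximate points of the zero sets $\operatorname{Zer}(A)$ and $\operatorname{Zer}(BJ)$ separately. A *resolvent method* is a method as in Definition 1, with iterates in $E$, which may evaluate any of these resolvents, with any $\lambda$, at each step.

**Corollary 17** *The following statements are equivalent:*

(1) *$\Gamma$ is weakly $\sigma$-compact;*

(2) *some resolvent method converges strongly to a point of $\operatorname{Zer}(A)\cap\operatorname{Zer}(BJ)$ whenever this set is nonempty;*

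(3) *some resolvent method does so whenever, in addition, $A=\partial f$ and $B=\partial g$ for Lipschitz continuous convex functions $f$ on $E$ and $g$ on $E^*$.*

*Proof* For (1)⇒(2), apply Theorem 14 to $P_1$ and $R_1$, which are cutter mappings of types (P) and (R) satisfying our closedness assumption [5, Section 4]. The implication (2)⇒(3) is clear. If $B=\partial g$, then $JR_\lambda J^{-1}$ is the resolvent $Q_{\lambda g}$ on $E^*$. So (3)⇒(1) follows from the proof of Theorem 14 and Remark 11. □

For $p\ne2$, the space $\ell^p$ contains no isomorphic copy of $\ell^2$. Theorems 14 and 15 give the following.

**Corollary 18** *Suppose that $E$ contains an isomorphic copy of $\ell^p$ for some $p\in(1,\infty)\setminus\{2\}$. Then the mixed problem in $E$ is not solvable, and all statements of Corollary 17 fail. This applies to $\ell^p$ and $L^p(0,1)$ with any equivalent uniformly convex and uniformly smooth norm.*

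### 4.2 Pointwise constraints

**Corollary 19** *Suppose that $1<p<\infty$ and that $M\subset\mathbb R^d$ is a nonempty closed cone. Consider one cutter mapping of type (P) or (Q), with the constraint that all values of the fixed point lie in $M$. The following statements are true:*

(1) *in $\ell^p(\mathbb N;\mathbb R^d)$, the problem is always solvable;*

(2) *in $L^p(0,1;\mathbb R^d)$, with the constraint imposed almost everywhere, it is solvable if and only if $M$ is convex.*

*Proof* The constraint set $S$ is a closed cone. In (1), and in (2) with $M$ convex, it is weakly closed, so Theorem 8 applies.

If $M$ is not convex, there are distinct $a,b\in M$ with $[a,b]\cap M=\{a,b\}$. The set $Z$ of $\{a,b\}$-valued functions is the intersection of $S$ with a closed convex set. If $S$ were weakly $\sigma$-compact, then so would be $Z$. By Baire's theorem, a weakly compact subset of $Z$ would contain a relative norm neighborhood of some $x\in Z$.

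Modify $x$ on a sufficiently short interval so that it oscillates faster and faster between $a$ and $b$, in equal proportions. The resulting functions stay in this neighborhood. Their weak limit equals $(a+b)/2$ on the interval, so it is not in $Z$. This contradiction and Theorem 12 complete the proof. □

For example, the complementarity constraint $M=\{(s,t):s,t\ge0,\ st=0\}$ can be imposed in sequence spaces but not in $L^p$.

## 5 Conclusions

In separable, uniformly convex and uniformly smooth spaces, weak $\sigma$-compactness decides whether a cutter problem remains solvable under a conic, cylindrical or reverse convex constraint. The same condition on the graph of $J$ decides whether type (R) can be combined with types (P) and (Q). For these problems summability of the errors plays no role: if some method converges with positive tolerances of its own choice, then the shrinking method converges under every null sequence of known error bounds.

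The negative results concern strong convergence of deterministic methods with positive tolerances. We have not treated randomized methods or methods that rely on exact evaluations. For an arbitrary closed constraint set, we proved necessity only after adding one free variable.
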